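# How Much Can Listwise Queries Save? The Exact Constant under Bounded Score Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much an adaptive ranking algorithm can save by asking for the winner of a list instead of the winner of a pair. We work under the multinomial logit (MNL) model with all score ratios at most $C$, and compare the optimal sample complexities of each instance as the error probability tends to zero. For exact top-$k$ selection, the supremum of their ratio over all instances and list lengths is exactly
$$\Gamma(C)=\frac{C-1-\log C}{\log\frac{(C+1)^2}{4C}}.$$
This constant tends to $2$ as $C\to1$, is about $6.05$ at $C=10$, and grows as $C/\log C$. The upper bound also holds for total ranking, and it is achieved by a pairwise algorithm that does not know $C$. For lists of length at most $l$, we give a formula that is correct up to a universal factor and exact in each of the limits $l\to\infty$, $C\to1$ and $C\to\infty$.

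## 1 Introduction

A server that learns preferences from user choices must decide how many items to show at a time. Ren, Liu, and Shroff (2018) studied this setting under the MNL model and the RBC condition, which says that the ratios of preference scores are bounded by a constant $C$. Their lower bounds do not depend on the list length $l$, so lists save at most a constant factor in the worst case. Yet in their experiments, with $C=10$, longer lists need fewer queries.

This paper asks what that constant is, and asks it instance by instance. *Over all instances satisfying the RBC condition, what is the largest factor by which the best listwise algorithm beats the best pairwise algorithm?*

We answer this question for exact top-$k$ selection at high confidence. The difficulty lies in the upper bound. Each of the two complexities is the value of a max-min program with no closed form, and the programs must be compared without loss for arbitrary scores. We do so with an explicit pairwise design and an induction that discards the weakest items.

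## 2 Problems Formulation

Item $i\in[n]$ has an unknown score $\theta_i>0$, and $\theta(S):=\sum_{i\in S}\theta_i$. A query on $S$ returns $i\in S$ with probability $p_{i|S}=\theta_i/\theta(S)$, independently of the past. An $l$-wise algorithm may query any set with $2\le|S|\le l$. The RBC condition is $\max_{i,j}\theta_i/\theta_j\le C$, where $C>1$. Logarithms are natural, and $L:=\log C$.

We consider exact top-$k$ item selection ($k$-IS) and exact total ranking (TR). An instance is *valid* if its answer is unique. An algorithm is *$\delta$-correct* if, on every valid instance, it stops almost surely and errs with probability at most $\delta\le1/2$. Let $\mathcal E(\theta)$ be the set of pairs $(a,b)$ for which the correct answer asserts $\theta_a>\theta_b$.

For alternative scores $\lambda_i=\theta_ie^{x_i}$, the Kullback–Leibler divergence of one query is
$$K_S(x)=\log\sum_{i\in S}p_{i|S}e^{x_i}-\sum_{i\in S}p_{i|S}x_i=\int_0^1(1-t)\,\mathrm{Var}_{S,t}(x)\,dt.\tag{1}$$
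Here $\mathrm{Var}_{S,t}(x)$ is the variance of $x_i$ when $i$ is the winner of $S$ under the scores $\theta e^{tx}$. For a pair, with $y=x_j-x_i$ and $\sigma(u):=e^u/(1+e^u)^2$, this reads
$$K_{ij}(x)=\int_0^y(y-t)\,\sigma\big(\log(\theta_i/\theta_j)-t\big)\,dt.\tag{2}$$

An *$l$-wise design* is a probability vector $w$ on the allowed sets. Define
$$I_w(a,b):=\inf_{x:\ \lambda_b\ge\lambda_a}\sum_Sw_SK_S(x),\qquad \frac1{T_l(\theta)}:=\max_w\min_{(a,b)\in\mathcal E(\theta)}I_w(a,b).$$
Each $K_S$ is convex and minimized at $0$, so the infimum may be restricted to $\lambda_b=\lambda_a$. We also use $I_w$ for unnormalized weights. The following lemma, of a standard type, shows that $T_l$ is the sample complexity.

**Lemma 1 (Meaning of $T_l$).** *On a valid instance $\theta$, every $\delta$-correct $l$-wise algorithm makes at least $T_l(\theta)\log\frac1{2.4\delta}$ queries in expectation. Algorithm 1 is $\delta$-correct and, on every valid $\theta$, makes $(T_l(\theta)+o(1))\log\frac1\delta$ queries in expectation as $\delta\to0$.*

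*Proof.* The lower bound is a change of measure, and the algorithm is a likelihood ratio test. The full proof is in Section 8. ∎

**Problem 1 (Listwise gain).** Find $G(l,C):=\sup T_2(\theta)/T_l(\theta)$, where the supremum is over all $n$, all $k$, and all valid $k$-IS instances satisfying the RBC condition. In particular, find $G(C):=\sup_lG(l,C)$.

The answers are expressed through
$$D_l(C):=l\log\Big(1+\frac{C-1}l\Big)-\log C,\qquad \Gamma_l(C):=\frac{D_l(C)}{D_2(C)}.$$
As $l\to\infty$, $\Gamma_l(C)$ increases to $\Gamma(C)=(C-1-\log C)/D_2(C)$. We set $\Gamma(1):=2$ by continuity.

## 3 Related Work

Most comparisons of lists with pairs concern worst-case orders. In that sense, longer lists with winner feedback do not help for PAC ranking (Ren, Liu, and Shroff 2018; Saha and Gopalan 2019), exact ranking (Ren, Liu, and Shroff 2019), or learning the whole MNL model (Chierichetti et al. 2026). Without a parametric model, they can save a factor of order $l$ in top-$k$ selection (Ren, Liu, and Shroff 2021). Shah et al. (2016) compare pairwise, listwise and numerical feedback for non-adaptive estimation.

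Two instance-wise results are closest to our question. Chen, Li, and Mao (2018) characterize top-$k$ selection up to polylogarithmic factors, without treating $\delta$ as a parameter. Their formula bounds the gain under the RBC condition by $\min\{l,C\}$, up to factors polylogarithmic in $n$ and the inverse gap. For $k=1$ with best item $1$, Saha and Gopalan (2020) prove the lower bound $\Omega\big(\sum_{i\ge2}\theta_1\theta_i(\theta_1-\theta_i)^{-2}\log\frac1\delta\big)$, which limits the gain to $O(C)$. Neither result gives the order $C/\log C$ or the constant.

Programs such as $T_l$ go back to Chernoff (1959) and Garivier and Kaufmann (2016). Goldberger and Rudi (2026) give an efficient, asymptotically optimal pairwise algorithm for top-$k$ selection on a bounded parameter set, and we use the same saddle-point form as they do. They do not compare pairs with lists.

We borrow three classical devices: the multinomial–Poisson transformation (Baker 1994), the Hilbert space embedding of the Jensen–Shannon divergence (Fuglede and Topsøe 2004), and the sign-change criterion of Karlin and Novikoff (1963). Our pairwise design is a nonlinear analogue of the star–mesh transformation of electrical networks.

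## 4 Lower Bound Analysis

**Theorem 2 (Lower bound on the gain).** *Fix $k$, $l$ and $C$. Let $\theta$ have $k$ strong items of score $C$ and $n-k$ weak items of score $1$. Then $\liminf_{n\to\infty}T_2(\theta)/T_l(\theta)\ge\Gamma_l(C)$. Hence $G(l,C)\ge\Gamma_l(C)$ and $G(C)\ge\Gamma(C)$.*

*Proof.* For each weak item, an algorithm must rule out that it is strong. Summed over these alternatives, a pair provides information at most $D_2(C)$, whereas a list of $l$ weak items provides $D_l(C)$. The full proof is in Section 9. ∎

The design in this proof uses only sets of size exactly $l$. It spends almost all queries on lists that contain no top-$k$ item.

## 5 Upper Bound for Lists of Any Length

In this section, we show that Algorithm 1 with $l=2$ is within a factor $\Gamma(C)$ of every listwise algorithm.

> **Algorithm 1** EstimateDesignVerify$(l,\delta)$
>
> For rounds $r=1,2,\dots$, set $h=r+\log(1/\delta)$ and do the following with fresh queries.
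> 1. For each $i<n$, query $\{i,n\}$ a total of $\lceil\sqrt h\rceil$ times. Set $\hat\theta_i=(1+\text{wins of }i)/(1+\text{losses of }i)$ and $\hat\theta_n=1$.
> 2. If $\hat\theta$ is not valid or $T_l(\hat\theta)>h$, start the next round. Otherwise let $w$ be an optimal design for $\hat\theta$.
> 3. Query each allowed set $S$ exactly $\lceil hT_l(\hat\theta)w_S+h^{9/10}\rceil$ times.
> 4. Return the answer of $\hat\theta$ if the outcomes of Line 3 are at least $e^h$ times as likely under $\hat\theta$ as under every $\lambda$ that has $\lambda_b\ge\lambda_a$ for some $(a,b)\in\mathcal E(\hat\theta)$.

We first replace lists by a simpler object. Let $\Psi(u,z):=z-u-u\log(z/u)\ge0$. Expanding the definitions gives
$$\theta(S)K_S(x)=\sum_{i\in S}\Psi(\theta_i,\lambda_i)-\Psi(\theta(S),\lambda(S)).\tag{3}$$
An *exposure* is a vector $\tau\ge0$ with $\sum_i\theta_i\tau_i=1$. For $\theta_a>\theta_b$, define
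$$J_{ab}(\tau):=\min_{\mu>0}\big[\tau_a\Psi(\theta_a,\mu)+\tau_b\Psi(\theta_b,\mu)\big].$$

**Lemma 3.** *For every design $w$, with lists of any length, there is an exposure $\tau$ such that $I_w(a,b)\le J_{ab}(\tau)$ whenever $\theta_a>\theta_b$.*

*Proof.* Take $\tau_i=\sum_{S\ni i}w_S/\theta(S)$. By (3), $\sum_Sw_SK_S\le\sum_i\tau_i\Psi(\theta_i,\lambda_i)$. Now set $\lambda_a=\lambda_b=\mu$ and leave the other scores unchanged. ∎

For $\tau>0$, the minimizer is $\mu=(\tau_a\theta_a+\tau_b\theta_b)/(\tau_a+\tau_b)$. We call $A_{ab}:=\tau_a\Psi(\theta_a,\mu)$ and $B_{ab}:=\tau_b\Psi(\theta_b,\mu)$ the *shares* of $a$ and $b$. Let $V(z):=\min\{\tau_b(z-\theta_b),\tau_a(\theta_a-z)\}$. Then
$$J_{ab}=A_{ab}+B_{ab}=\int_{\theta_b}^{\theta_a}V(z)\frac{dz}z,\qquad\text{and we define}\qquad J^s_{ab}:=\int_{\theta_b}^{\theta_a}V(z)\frac s{z+s}\frac{dz}z.$$
The next lemma shows that $J^s_{ab}$ is the information retained when $a$ and $b$ are compared through a third item of score $s$.

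**Lemma 4 (Product design).** *Let $\tau>0$ be an exposure and $|\tau|:=\sum_i\tau_i$. The pair weights $v_{ij}:=\tau_i\tau_j(\theta_i+\theta_j)/|\tau|$ sum to at most $1$, and whenever $\theta_a>\theta_b$,*
$$I_v(a,b)\ge\frac1{|\tau|}\sum_{j\in[n]}\tau_jJ_{ab}^{\theta_j}.$$

*Proof.* Each path $a$–$j$–$b$ pays for the term $j$, and the pair $\{a,b\}$ pays for the two remaining terms. The full proof is in Section 10. ∎

Since $s/(z+s)\ge1/(C+1)$, Lemmas 3 and 4 already give $G(C)\le C+1$. The exact constant needs two more facts. Put $\Lambda(R):=(R+1)/\Gamma(R)$, so that $\Lambda(1)=1$.

**Lemma 5.** *For $R>1$, $\ 0\le(R+1)\Lambda'(R)/\Lambda(R)\le 2/5$.*

**Lemma 6.** *Let $\tau>0$, $\theta_b<\theta_a\le C$, $0<s\le C$, and $\Lambda_*:=\Lambda(C/\max\{\theta_b,s\})$. Then*
$$\frac{C+s}sJ^s_{ab}\ge\Lambda_*B_{ab}+(2\Lambda_*-1)A_{ab}.$$

The proofs are in Sections 11 and 12. We can now state the main result.

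**Theorem 7 (Exact listwise gain).** *For $k$-IS and for TR, every valid instance satisfying the RBC condition has $T_2(\theta)\le\Gamma(C)\,T_l(\theta)$ for all $l$. Consequently, $G(C)=\Gamma(C)$.*

*Proof.* The product design is inefficient when two strong items are compared through weak ones. In a smallest counterexample, such pairs carry little of the information, because the strong items alone form a smaller instance with a smaller ratio bound. The surplus on $A_{ab}$ in Lemma 6 and the higher efficiency of strong intermediaries cover what remains. The full proof is in Section 13. ∎

The proof uses lists only through Lemma 3, which has two consequences.

First, the alternative in that lemma stays within the range of the original scores. The bound therefore holds even against listwise algorithms that know $C$ and are correct only under the RBC condition.

Second, suppose that a learner can pull item $i$ like a bandit arm and observe its random utility, $\log\theta_i$ plus standard Gumbel noise. One pull has divergence $\Psi(\theta_i,\lambda_i)/\theta_i$. Giving a fraction $\theta_i\tau_i$ of the pulls to each $i$ thus yields information exactly $J_{ab}(\tau)$. So numerical feedback has the same largest gain over pairs, $\Gamma(C)$.

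## 6 Upper Bounds for a Fixed List Length

**Theorem 8 (Gain of $l$-wise queries).** *There is a universal constant $c_0$ such that*
$$\Gamma_l(C)\le G(l,C)\le\min\big\{\Gamma(C),\ l-1,\ 2C^4(1-1/l),\ c_0\Gamma_l(C)\big\}.$$

*Proof.* Theorems 2 and 7 give the lower bound and the first upper bound. The next two replace each list by its own pairs. The last routes comparisons through one item from each score scale. The full proof is in Section 14. ∎

Since $\Gamma_l(C)$ tends to $2(1-1/l)$ as $C\to1$ and to $l-1$ as $C\to\infty$, the lower bound is exact in both limits, as it is for $l\to\infty$. Some values of $\Gamma_l(C)$ are as follows.

| | $l=3$ | $l=5$ | $l=10$ | $l\to\infty$ |
|---|---|---|---|---|
| $C=2$ | 1.44 | 1.85 | 2.21 | 2.61 |
| $C=10$ | 1.68 | 2.57 | 3.72 | 6.05 |
| $C=100$ | 1.84 | 3.26 | 5.95 | 29.15 |

## 7 Conclusion

Under the RBC condition, the largest saving that lists offer for top-$k$ selection is exactly $\Gamma(C)\sim C/\log C$. For a fixed list length it is $\Theta(\Gamma_l(C))$. Our results concern exact identification as $\delta\to0$. We have not determined whether $G(l,C)=\Gamma_l(C)$ for each fixed $l\ge3$, and we do not claim that $\Gamma(C)$ is sharp for total ranking.

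## 8 Proof of Lemma 1

**Lower bound.** Let $N_S$ count the queries on $S$. Treat each set as an arm. Lemma 1 of Kaufmann, Cappé, and Garivier (2016) gives $\sum_S\mathbb E_\theta[N_S]K_S(x)\ge\log\frac1{2.4\delta}$ for every valid $\lambda$ whose answer differs from that of $\theta$. For $(a,b)\in\mathcal E(\theta)$, such $\lambda$ are dense in $\{\lambda_b\ge\lambda_a\}$. Taking $w_S\propto\mathbb E_\theta[N_S]$ proves the bound.

**Correctness.** If the answer of $\hat\theta$ is wrong, then $\theta$ is one of the alternatives in Line 4. By Markov's inequality for the likelihood ratio, the round returns with probability at most $e^{-h}$. These bounds sum to less than $\delta$.

**Sample complexity.** Normalize $\theta_n=1$. Constants may depend on $\theta$. By Hoeffding's inequality, $\|\log\hat\theta-\log\theta\|_\infty\le h^{-1/5}$ except with probability $O(e^{-ch^{1/10}})$. For large $h$, the estimate is then valid and has the right answer.

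By (1), its divergences satisfy $\hat K_S\ge e^{-2h^{-1/5}}K_S$. Moreover, $\inf\{\sum_Sw_SK_S(x):x_b-x_a\ge t\}$ is finite and convex in $t$, hence continuous. Using an optimal design of $\theta$, we obtain $T_l(\hat\theta)\le T_l(\theta)+o(1)$.

Let $n_S$ be the query counts of Line 3, let $W_i$ be the number of wins of $i$ there, and let $\hat W_i$ be its mean under $\hat\theta$. Outside a further event of probability $O(e^{-ch^{1/10}})$, we have $|W_i-\hat W_i|=O(h^{4/5})$ for all $i$. The log-likelihood ratio against $\lambda=\hat\theta e^x$ is
$$\sum_Sn_S\hat K_S(x)-\sum_i(W_i-\hat W_i)x_i.$$

On the alternatives, $\omega:=\max_ix_i-\min_ix_i$ is bounded away from $0$. By (2), a pair attaining $\omega$ has $\hat K_{ij}(x)\ge c\,\omega$. Since $\sum_i(W_i-\hat W_i)=0$, the displayed quantity is at least $h+(ch^{9/10}-O(h^{4/5}))\omega\ge h$ for large $h$.

Thus, except with probability $O(e^{-ch^{1/10}})$, a round returns after at most $(T_l(\theta)+o(1))h$ queries. Every round makes $O(h^2)$ queries, and rounds are independent. The claim follows. ∎

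## 9 Proof of Theorem 2

Let $n'=n-k$, write $D_l=D_l(C)$, and let $e_b$ be the $b$-th unit vector.

**Pairs.** For each weak $b$, the vector $x=Le_b$ is an alternative. Consider $\sum_bK_{ij}(Le_b)$. For two weak items it equals $D_2$, and for two strong items it is $0$. For a mixed pair it equals
$$\int_0^Lt\,\sigma(t)\,dt\le\int_0^L(L-t)\,\sigma(t)\,dt=D_2/2,$$
because $\sigma$ decreases on $[0,L]$. Averaging over $b$ gives $T_2\ge n'/D_2$.

**Lists.** Fix small $\eta,\epsilon>0$. Spread weight $1-\eta$ uniformly over the sets of $l$ weak items. Spread weight $\eta$ uniformly over the sets with one strong and $l-1$ weak items.

Take $a$ strong, $b$ weak, and $x$ with $x_a=0$ and $x_b=L$. In bounding $\sum_Sw_SK_S(x)$ from below, we may assume that it is at most $D_l/n'$. Call a weak item $j$ *bad* if $|x_j|>\epsilon$.

By the chain rule, a list containing $a$ and a bad item $j$ has $K_S\ge(p_{a|S}+p_{j|S})K_{aj}\ge c$, where $c>0$ depends only on $l,C,\epsilon$. If a fraction $f$ of the weak items is bad, then $\eta fc/k\le D_l/n'$. So $f=O(1/n')$.

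The weak lists containing $b$ have total weight $(1-\eta)l/n'$. All but an $O(1/n')$ fraction of them contain no other bad item, and those satisfy $K_S(x)\ge K_S(Le_b)-2\epsilon=D_l/l-2\epsilon$. Hence
$$n'I_w(a,b)\ge(1-\eta)(D_l-2l\epsilon)-o(1).$$
Letting $n\to\infty$ and then $\eta,\epsilon\to0$ completes the proof. ∎

## 10 Proof of Lemma 4

The total weight is $\sum_i\theta_i\tau_i(|\tau|-\tau_i)/|\tau|\le1$. Fix $\lambda$ with $\lambda_a=\lambda_b$.

**Step 1: Paths.** Let $j\notin\{a,b\}$ and $s=\theta_j$. The divergences do not change when $\lambda$ is rescaled, so take $\lambda_j=s$ and write $\lambda_a=\lambda_b=u$. By (3), for $i\in\{a,b\}$,
$$(\theta_i+s)K_{ij}=\Psi(\theta_i,u)-\Psi(\theta_i+s,u+s)=\int_{\theta_i}^u\frac{(z-\theta_i)s}{z(z+s)}\,dz.$$
The sum of these two expressions, weighted by $\tau_a$ and $\tau_b$, is minimized at $u=\mu$, where it equals $J^s_{ab}$. Therefore $v_{aj}K_{aj}+v_{bj}K_{bj}\ge\tau_jJ^{\theta_j}_{ab}/|\tau|$.

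**Step 2: The direct pair.** Define
$$\mathrm{JS}(u,z):=u\log u+z\log z-(u+z)\log\frac{u+z}2=\int_0^\infty\big(e^{-ut/2}-e^{-zt/2}\big)^2\frac{dt}{t^2}.$$
The second form follows from $u\log u=\int_0^\infty\big(e^{-ut}-1+u(1-e^{-t})\big)t^{-2}dt$. It shows that $\sqrt{\mathrm{JS}}$ is a metric.

We have $(\theta_a+\theta_b)K_{ab}=\mathrm{JS}(\theta_a,\theta_b)$, so it remains to prove
$$\tau_aJ_{ab}^{\theta_a}+\tau_bJ_{ab}^{\theta_b}\le\tau_a\tau_b\,\mathrm{JS}(\theta_a,\theta_b).$$
By homogeneity, assume $\tau_a+\tau_b=1$. Expanding the expression of Step 1 at $u=\mu$ gives, for every $s>0$,
$$J^s_{ab}=\tau_a\mathrm{JS}(\theta_a,s)+\tau_b\mathrm{JS}(\theta_b,s)-\mathrm{JS}(\mu,s).$$
The left side of the desired inequality thus equals
$$2\tau_a\tau_b\mathrm{JS}(\theta_a,\theta_b)-\big[\tau_a\mathrm{JS}(\mu,\theta_a)+\tau_b\mathrm{JS}(\mu,\theta_b)\big].$$
The bracket is at least $\tau_a\tau_b\mathrm{JS}(\theta_a,\theta_b)$, by $\tau_a\alpha^2+\tau_b\beta^2\ge\tau_a\tau_b(\alpha+\beta)^2$ and the triangle inequality. The pairs used in the two steps are distinct, so their contributions add. ∎

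## 11 Proof of Lemma 5

Let a dot denote $(R+1)\frac d{dR}$. Put $v=1-1/R$, $N=D_2(R)$, $U=N/v$ and $q=\dot\Gamma/\Gamma$. Since $\dot\Lambda=\Lambda(1-q)$, we must show $3/5\le q\le1$.

Differentiation gives
$$\dot N=v,\qquad\dot v=(1-v)(2-v),\qquad\dot U=1-U\frac{(1-v)(2-v)}v,\qquad\Lambda=1+qU.$$
Differentiating the last identity yields
$$U\dot q=(1+qU)(1-q)-q\dot U.\tag{4}$$
Also $N=\log\big(1+\frac{v^2}{4(1-v)}\big)=-\log\big(1-\frac{v^2}{(2-v)^2}\big)$, so
$$\frac v{(2-v)^2}\le U\le\frac v{4(1-v)}.$$

The expansion $\Gamma(R)=2+\frac23(R-1)+O((R-1)^2)$ shows that $q\to2/3$ as $R\downarrow1$. At a point with $q=1$, (4) gives $U\dot q=-\dot U\le-1+\frac{2-v}4<0$. At a point with $q=3/5$, it gives
$$U\dot q=\frac35\left[U\Big(\frac25+\frac{(1-v)(2-v)}v\Big)-\frac13\right]\ge\frac{10v^2-19v+10}{25(2-v)^2}>0.$$
Hence there is no first point at which $q$ reaches either end of $(3/5,1)$. ∎

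## 12 Proof of Lemma 6

We drop the subscript $ab$ and put $t=\max\{\theta_b,s\}$.

**Step 1: Reduction.** By Lemma 5, $\Lambda\ge1$, and the logarithmic derivatives of $\Lambda(R)$ and $2\Lambda(R)-1$ are at most $\frac4{5(R+1)}\le\frac1{R+s/t}$. Thus $\Lambda(C/t)/(C+s)$ and $(2\Lambda(C/t)-1)/(C+s)$ are nonincreasing in $C$. It suffices to treat $C=\max\{\theta_a,s\}$.

If $s\ge\theta_a$, then $\Lambda_*=1$, and the claim follows from $s/(z+s)\ge1/2$. Otherwise, rescale so that $\theta_b=1$, $\theta_a=C=R>s$, $\tau_b=1$ and $\tau_a=\kappa$. With $f_s(z):=(R-z)/(z+s)$ and $c:=\Lambda_*-1\ge0$, the claim becomes
$$\int_1^RV(z)f_s(z)\frac{dz}z\ge c\,(B+2A).\tag{5}$$

**Step 2: Change of variable.** Let $x=(z-1)/(R-z)\in[0,\infty)$, and define
$$\nu(x)=\frac{(R-1)^2}{(1+x)^2(1+Rx)},\qquad\rho(x)=\frac2{1+x}+\frac1{1+Rx},\qquad\beta=\frac{R+s}{1+s}\in(1,R).$$
Then $V(z)\,dz/z=\min\{x,\kappa\}\nu(x)\,dx$ and $f_s(z)=f_s(1)/(1+\beta x)$. The shares are $B=\int_0^\kappa x\nu$ and $A=\kappa\int_\kappa^\infty\nu$.

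Since $\rho\nu=3\nu+x\nu'$, integration by parts gives
$$\int_0^\kappa x\rho\nu=B+\kappa^2\nu(\kappa),\qquad\kappa\int_\kappa^\infty\rho\nu=2A-\kappa^2\nu(\kappa).$$
Letting $\kappa\to\infty$ in the first identity shows that $\int_0^\infty x\rho\nu=\int_0^\infty x\nu$. Adding the two identities shows that (5) is equivalent to
$$\int_0^\infty\min\{x,\kappa\}\,g(x)\,dx\ge0,\qquad g:=\Big(\frac{f_s(1)}{1+\beta x}-c\rho\Big)\nu.\tag{6}$$

**Step 3: Two bounds on $c$.** For $1\le u<R$, let $\mathbb E_u$ denote expectation under the density proportional to $(z-u)/z$ on $[u,R]$. Because $\int_1^R\frac{z-1}{z(z+1)}dz=D_2(R)$, we have $\mathbb E_1f_1=\Lambda(R)-1$. By scaling, $\mathbb E_tf_t=c$.

The density for $u=t$ has a nondecreasing ratio to the density for $u=1$. Also $f_t$ is decreasing and $f_t\le f_s$. Hence $c\le\mathbb E_1f_s$, which says that
$$\int_0^\infty x\,g(x)\,dx\ge0.\tag{7}$$

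Next, convexity gives $\rho(x)\ge3/(1+\frac{R+2}3x)\ge3/(1+\frac{R+1}2x)$. Integrating against $x\nu$ gives $3\mathbb E_1f_1\le f_1(1)$, that is, $3(\Lambda(R)-1)\le(R-1)/2$. This holds for every $R>1$. Applying it to $R/t$ gives
$$3c\le\frac{R-t}{2t}\le f_s(1).\tag{8}$$

**Step 4: One sign change.** The sign of $g$ is that of $f_s(1)-c\,r(x)$, where $r(x)=(1+\beta x)\rho(x)$. The derivative
$$r'(x)=\frac{2(\beta-1)}{(1+x)^2}-\frac{R-\beta}{(1+Rx)^2}$$
changes sign at most once, from negative to positive. So $\{g\ge0\}$ is an interval. It contains $0$ by (8), since $r(0)=3$.

If this interval is unbounded, (6) is immediate. Otherwise let $x_0$ be its right endpoint. The function $\omega(x)=\min\{1,\kappa/x\}$ is nonincreasing, so $\int\omega\,xg\ge\omega(x_0)\int xg\ge0$ by (7). This is (6). ∎

## 13 Proof of Theorem 7

For weights $y_{ab}\ge0$ on the pairs with $\theta_a>\theta_b$, define
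$$Y:=\max_{\text{exposures }\tau}\sum y_{ab}J_{ab}(\tau),\qquad P:=\max_{\text{pairwise designs }v}\sum y_{ab}I_v(a,b).$$
We prove that, for every $C\ge1$, every instance with score ratios at most $C$, and every $y$,
$$Y\le\Gamma(C)\,P.\tag{9}$$

This implies the theorem. Indeed, $I_v(a,b)$ is concave and upper semicontinuous in $v$. By the minimax theorem (Sion 1958), $1/T_2$ is therefore the infimum of $P$ over probability vectors $y$ on $\mathcal E(\theta)$. By Lemma 3, $1/T_l\le Y$ for every such $y$.

We prove (9) by induction on the number of items. It is trivial when no pair has positive weight. Normalize $\min_i\theta_i=1$, and suppose for contradiction that $Y>\Gamma(C)P$. Let $\tau$ attain $Y$. If some $\tau_i=0$, deleting item $i$ keeps $Y$ and does not increase $P$, contrary to the induction hypothesis. So $\tau>0$. Put $m_i:=\theta_i\tau_i$, so that $\sum_im_i=1$.

**Step 1: Optimality of $\tau$.** We have $\tau_a\,\partial J_{ab}/\partial\tau_a=A_{ab}$ and $\tau_b\,\partial J_{ab}/\partial\tau_b=B_{ab}$. By the Lagrange condition, the total $y$-weighted share of item $i$ is proportional to $m_i$. All shares add up to $Y$, so this total is $Ym_i$.

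Define a random triple $(\mathbf a,\mathbf b,\mathbf i)$ that equals $(a,b,a)$ with probability $y_{ab}A_{ab}/Y$ and $(a,b,b)$ with probability $y_{ab}B_{ab}/Y$. Then $\Pr\{\mathbf i=i\}=m_i$.

**Step 2: Strong pairs have little weight.** Define
$$\xi_i:=\frac{\Lambda(C/\theta_i)}{\Lambda(C)},\qquad\gamma_i:=\frac{\Gamma(C/\theta_i)}{\Gamma(C)},\qquad c_i:=\frac{C+1}{C+\theta_i}.$$
By Lemma 5, both $\Lambda$ and $\Gamma/\Lambda^{3/2}$ are nondecreasing. Thus $\xi_i\in(0,1]$ is nonincreasing in $\theta_i$, and $\gamma_i\le\xi_i^{3/2}$.

For $0<u<1$, let $U=\{i:\xi_i\le u\}$ and $M(u)=\sum_{i\in U}m_i=\Pr\{\xi_{\mathbf i}\le u\}$. The set $U$ omits the items of score $1$. Suppose it is nonempty, and let $j$ be its weakest item. Its score ratios are at most $C/\theta_j$, and $\mathbf b\in U$ implies $\mathbf a\in U$.

The restriction of $\tau/M(u)$ to $U$ is an exposure, and the pairwise optimum on $U$ is at most $P$. The induction hypothesis gives
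$$\Pr\{\xi_{\mathbf b}\le u\}\le\frac{M(u)\,\Gamma(C/\theta_j)\,P}{Y}\le M(u)\gamma_j\le M(u)\,u^{3/2}.\tag{10}$$
The resulting bound also holds when $U$ is empty.

**Step 3: Value of the product design.** Apply Lemma 6 with $s=\theta_j$, for which $\Lambda_*=\Lambda(C)\min\{\xi_b,\xi_j\}$. Since $1\le\Lambda(C)\min\{\xi_a,\xi_j\}$, we obtain
$$\sum y_{ab}J_{ab}^{\theta_j}\ge\frac{\theta_j\Lambda(C)}{C+\theta_j}\,Y\,\Phi_j,\qquad\Phi_j:=\mathbb E\big[2\min\{\xi_{\mathbf b},\xi_j\}-\min\{\xi_{\mathbf i},\xi_j\}\big].$$
Lemma 4 and $\Lambda(C)=(C+1)/\Gamma(C)$ now give
$$P\ge\frac Y{\Gamma(C)\,|\tau|}\sum_jm_jc_j\Phi_j.\tag{11}$$
By (10),
$$\Phi_j=\xi_j-\int_0^{\xi_j}\big(2\Pr\{\xi_{\mathbf b}\le u\}-M(u)\big)du\ge\xi_j-\int_0^{\xi_j}(2u^{3/2}-1)M(u)\,du.$$
The last integrand is first nonpositive and then nonnegative. Its integral over $[0,\xi_j]$ is therefore at most the positive part of its integral over $[0,1]$. The latter integral equals $\sum_im_i\,q(\xi_i)$, where
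$$q(\xi):=\int_\xi^1(2u^{3/2}-1)\,du=\xi-\tfrac15-\tfrac45\xi^{5/2}.$$
Since $\sum_jm_jc_j\le1$, it follows that
$$\sum_jm_jc_j\Phi_j\ge\sum_jm_j\big(c_j\xi_j-\max\{0,q(\xi_j)\}\big).\tag{12}$$

**Step 4: An inequality for each item.** We claim that
$$c_j\xi_j-1/\theta_j\ge\max\{0,q(\xi_j)\}.\tag{13}$$
Drop the index $j$, and put $z=\gamma\xi$ and $Z=\xi^{5/2}$. Then $z\le Z\le\xi$.

From $\Gamma(R)\Lambda(R)=R+1$ we get $1/\theta=cz$. Since $C\ge\theta$, we have $c\ge\frac{\theta+1}{2\theta}=\frac{1+cz}2$, so $c\ge1/(2-z)$. Therefore
$$c\xi-\frac1\theta=c(\xi-z)\ge\frac{\xi-z}{2-z}\ge\frac{\xi-Z}{2-Z}\ge0.$$
Moreover,
$$(\xi-Z)-(2-Z)\,q(\xi)=(1-Z)\Big(\frac25+\frac45\xi^{5/2}-\xi\Big)\ge0,$$
because the maximum of $\xi-\frac45\xi^{5/2}$ is $\frac35\cdot2^{-2/3}<\frac25$. This proves (13).

By (12) and (13), the sum in (11) is at least $\sum_jm_j/\theta_j=|\tau|$. Hence $P\ge Y/\Gamma(C)$, a contradiction. This proves (9), and Theorem 2 then gives $G(C)=\Gamma(C)$. ∎

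## 14 Proof of Theorem 8

Fix an $l$-wise design $w$. For each of the last three bounds, it suffices to find pair weights $v$, with total weight at most that bound, such that $I_v(a,b)\ge I_w(a,b)$ whenever $\theta_a>\theta_b$. Write $\Delta=\log(\theta_a/\theta_b)\le L$.

**Step 1: The bound $l-1$.** Cohen et al. (1993) prove that a stochastic matrix multiplies Kullback–Leibler divergence by at most the largest total variation distance between two of its rows. Apply this to the matrix that maps $i\in S$ to a uniformly random pair in $S$ containing $i$. That distance is $1-1/(|S|-1)$.

By the chain rule, the divergence lost under this map is $\frac1{|S|-1}\sum_{\{i,j\}\subseteq S}(p_{i|S}+p_{j|S})K_{ij}$. Hence
$$K_S\le\sum_{\{i,j\}\subseteq S}(p_{i|S}+p_{j|S})K_{ij}.$$
The coefficients sum to $|S|-1$. Replace each list by its pairs with these coefficients.

**Step 2: The bound $2C^4(1-1/l)$.** Let $x_b-x_a=\Delta$. Truncating all coordinates to $[x_a,x_b]$ increases no $K_{ij}$, so assume this has been done. The scores $\theta e^{tx}$ then have ratios at most $C^2$, and their winning probabilities $p_i$ on $S$ are at most $C^2/|S|$.

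Since $\mathrm{Var}_{S,t}=\sum_{\{i,j\}\subseteq S}(p_i+p_j)^2\,\mathrm{Var}_{\{i,j\},t}$, equation (1) gives $K_S\le4C^4|S|^{-2}\sum_{\{i,j\}\subseteq S}K_{ij}$. These coefficients sum to $2C^4(1-1/|S|)$.

**Step 3: The bound $c_0\Gamma_l(C)$.** All implied constants in this step are universal. Let $H(y)=\min\{|y|,y^2\}$ and
$$d_i:=\sum_{S\ni i}w_S\Big[p_{i|S}+\frac1L\log\big(1+p_{i|S}(C-1)\big)\Big].$$
Concavity and $D_2(C)\le L$ give $\sum_id_i\le\Gamma_l(C)+2$.

With $p=p_{i|S}$, we have $K_S(ye_i)=\log(1+p(e^y-1))-py$. This is at most $pH(y)$ for $y\le1$. By convexity, it is at most $\frac yL\log(1+p(C-1))$ for $1\le y\le L$. By (1), it is always at most $y^2/8$. Moving only $a$ or only $b$ therefore shows that
$$I_w(a,b)\le\min\{d_aH(\Delta),\ d_bH(\Delta),\ \Delta^2/8\}.\tag{14}$$

Normalize $\min_i\theta_i=1$, group the items by $\lfloor\log\theta_i\rfloor$, and choose a *hub* in each nonempty group. Join each other item $i$ to its hub with weight $d_i$. Join every two hubs with weight $C^{3/8}$. The total weight is at most $\Gamma_l(C)+2+(L+1)^2C^{3/8}=O(\Gamma_l(C)+\sqrt C)$.

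Let $x_b-x_a=\Delta$, and let $a',b'$ be the hubs of $a,b$. There are two cases.

- Suppose $|x_a-x_{a'}|\ge\Delta/8$ or $|x_b-x_{b'}|\ge\Delta/8$. By (2), the corresponding pair contributes $\Omega(d_aH(\Delta))$ or $\Omega(d_bH(\Delta))$.
- Otherwise $x_{b'}-x_{a'}\ge3\Delta/4$, so the hubs differ. Also $|\log(\theta_{a'}/\theta_{b'})-\Delta|\le2$. Restrict (2) to $t\in[5\Delta/8,3\Delta/4]$ and use $\sigma(u)\ge e^{-|u|}/4$. This gives $K_{a'b'}=\Omega(\Delta^2C^{-3/8})$, so the hub pair contributes $\Omega(\Delta^2)$.

By (14), scaling these weights by a universal constant gives $I_v\ge I_w$. Together with Step 1,
$$G(l,C)=O\big(\Gamma_l(C)+\min\{l,\sqrt C\}\big).$$
Finally, $\Gamma_l(C)\ge1$ is increasing in $l$. For $l\le\sqrt C$ we have $D_l(C)\ge(l/2-1)L$, and so $\Gamma_l(C)\ge l/2-1$. Hence $\min\{l,\sqrt C\}=O(\Gamma_l(C))$, which completes the proof. ∎
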